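\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bo}{\bs{o}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Minimum Width of Fully Connected Binarized Neural Networks\\ with Quantized Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
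\maketitle

\begin{abstract}
In a fully connected binarized neural network (FC-BNN), all hidden weights are $\pm1$, so no neuron can ignore an input. Such networks are known to be universal, but it is not known how much width the missing zero weight costs when the inputs are quantized. We study $d$ inputs whose levels lie in $[-1,1]$ and are at least $\delta$ apart. With zero weights, width $O(d/\delta)$ suffices for every Boolean function of such inputs. For FC-BNNs we prove: (1) width $O(\delta^{-1}d\log^{3/2}d)$ suffices, with a first layer that depends neither on the function nor on the levels; (2) for every $\delta\le1/4$, this order is optimal for such a first layer; (3) for $\delta\le d^{-20d}$, it is optimal in the worst case even if the whole network has arbitrary depth and is tailored to the levels and the function. For binary inputs, (1) shows that $O(d\log^{3/2}d)$ Hamming balls separate all vertices of the $d$-cube, improving the previous bound $O(d^{3/2})$. The lower bounds rest on a plank theorem in which the costs of different scales add up.
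\end{abstract}

\section{Introduction}\label{sec:intro}

Binarized neural networks restrict weights and activations to $\{\pm1\}$, which saves memory and replaces most arithmetic by bit operations~\cite{hubara}. A weight stored in one bit cannot be zero. In a fully connected layer, every neuron therefore sees all of its inputs with the same strength.

Yayla, G\"unzel, Ramosaj and Chen~\cite{yayla} examined what such FC-BNNs can express. They showed that one hidden layer represents every function of binary inputs, that it fails already for two inputs with three levels each, and that two hidden layers approximate every Lipschitz function on a compact set. Their results determine the necessary depth, and their constructions have exponential width.

We ask how \emph{narrow} an FC-BNN for quantized inputs can be when its depth is free. The difficulty lies in the first layer. A later neuron can ignore a signal that it receives twice, by giving the two copies opposite weights, but each input is present only once. If zero weights were available, the first layer could read each input separately, using $O(d/\delta)$ neurons for levels that are $\delta$ apart. Without them, it must detect a change of $\delta$ in one coordinate from sums that range over $[-d,d]$.

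\textbf{Our contributions} show that the answer is governed by
\begin{equation}\label{eq:Lambda}
  \Lambda=\Lambda(d,\delta):=\frac{d\,\log^{3/2}d}{\delta}.
\end{equation}
\begin{itemize}
\item In Section~\ref{sec:upper}, we construct a first layer with $O(\Lambda)$ neurons that distinguishes all inputs, simultaneously for all choices of $\delta$-separated levels (Theorem~\ref{thm:upper}). As a special case, $O(d\log^{3/2}d)$ Hamming balls separate the $d$-cube.

\item In Section~\ref{sec:unknown}, we show that every such layer has $\Omega(\Lambda)$ neurons if $\delta\le1/4$ (Theorem~\ref{thm:unknown}). The main tool is a multiscale plank theorem (Theorem~\ref{thm:plank}).

\item In Section~\ref{sec:known}, we show that knowing the levels does not help in the worst case if $\delta\le d^{-20d}$, that is, from $O(d\log d)$ bits of input precision onwards. For one fixed set of levels, almost every Boolean function needs $\Omega(\Lambda)$ neurons in the first layer, at any depth (Theorem~\ref{thm:known}).

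\item In Section~\ref{sec:later}, we extend our first layer to networks of width $O(\Lambda)$. Hence the minimum width is $\Theta(\Lambda)$ for $\delta\le d^{-20d}$, and it is $d^{1+o(1)}$ for binary inputs (Corollary~\ref{cor:main}).
\end{itemize}

For finely quantized inputs, full connectivity thus costs a factor of $\Theta(\log^{3/2}d)$ in width. For the fixed input space $\{\pm1\}^d$, our bounds leave a gap of this same factor. We discuss earlier work in Section~\ref{sec:related}, fix the model in Section~\ref{sec:model}, and close with Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

Universal approximation by quantized networks was established in~\cite{ding,spallanzani}, and for the fully connected binarized model in~\cite{yayla}. For real weights and continuous activations, the minimum width of deep networks was studied in~\cite{lu,park}, among others. Those constructions pass the input coordinates from layer to layer, which the first layer of an FC-BNN cannot do. The first layer in~\cite{yayla} instead cuts the input space into cells of small diameter. Random hyperplane tessellations~\cite{plan,dirksen} follow the same principle. Cells of Euclidean diameter below $\delta$ would distinguish our inputs, but they require $\Omega(d^{3/2}/\delta)$ neurons (Remark~\ref{rem:cells}).

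On binary inputs, a binarized neuron tests membership in a Hamming ball. Separating the cube by balls of a common radius is the subject of identifying codes~\cite{karpovsky}. For radii close to $d/2$, Honkala and Lobstein~\cite{honkala} used $O(d^2)$ balls, and Exoo, Laihonen and Ranto~\cite{exoo} used $O(d^{3/2})$; see also Janson and Laihonen~\cite{janson}. Following a question of Katona, Kim et al.~\cite{kim} allowed different radii. They proved that $d+O(\log d)$ \emph{adaptive} queries suffice. In the non-adaptive case, which is ours, we know of no earlier bound below $O(d^{3/2})$. Our construction uses many radii, so it does not improve the bound for a common radius. Its probabilistic ingredient, Lemma~\ref{lem:rows}, is a standard estimate of the kind used in compressed sensing~\cite{baraniuk,lecue}.

Our lower bounds start from Bang's solution of the plank problem~\cite{bang}, extended to symmetric bodies by Ball~\cite{ball}, in which a maximization produces a point far from given hyperplanes. Bakaev and Polyanskii~\cite{bakaev} use Bang's construction as a volume-preserving map. Our volume estimate is related to theirs and follows the classical Alexandrov--Bakelman--Pucci argument. The strong polarization inequality of Mart\'inez and Ortega-Moreno~\cite{martinez}, and its weighted form~\cite{galicer}, give a unit vector with few central hyperplanes nearby at every scale. Applied directly, the inequality bounds the sum of the \emph{squares} of the costs of different scales. The exponent $3/2$ needs a bound on their sum, which we prove for affine hyperplanes and the cube. The passage to fixed levels uses Gowers' $U^3$ norm~\cite{gowers}. It also uses the observation behind the counterexample in~\cite{yayla}: within a coordinate plane, binarized neurons see only the two diagonal directions.

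\section{System Model and Preliminary Results}\label{sec:model}

\subsection{System Model and Input Spaces}

Throughout, $d\ge2$ and $0<\delta\le2$. Vectors and matrices are bold, $\log$ and entropy are taken to base~$2$, and $t_+=\max(t,0)$. The letters $c,C,c_0,d_0,C_1,C_2,\dots$ denote positive absolute constants.

We use the model of~\cite{yayla}. A hidden neuron with input $\bs\phi$ outputs $\sigma_b(\ip{\bw}{\bs\phi})$, where all entries of $\bw$ are $\pm1$, the threshold $b$ is real, and
\[
  \sigma_b(t)=\begin{cases}+1,&t>b,\\-1,&t\le b.\end{cases}
\]
In the first hidden layer, $\bs\phi$ is the input $\bx\in\Rbb^d$. In every later one, it is the output vector of the preceding layer. The output $\Ocal(\bx)$ of the FC-BNN is a real linear combination of the neurons in the last hidden layer. The \emph{width} is the largest number of neurons in a hidden layer.

For a first layer with weights $\bw_1,\dots,\bw_m\in\{\pm1\}^d$ and thresholds $b_1,\dots,b_m$, we write $\bo(\bx)\in\{\pm1\}^m$ for its output and
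\[
  s_i(\bx)=\ip{\bw_i}{\bx}-b_i
\]
for the \emph{margin} of neuron $i$. The layer is \emph{lossless} on a set $X$ if $\bo$ is injective on $X$. A first layer that is to serve all Boolean functions on $X$ must be lossless.

A \emph{$\delta$-grid} is a set $X=A_1\times\dots\times A_d$, where each $A_j\subseteq[-1,1]$ is a nonempty set of \emph{levels}, any two of which differ by at least $\delta$. The levels need not be equally spaced. For example, $\{\pm1\}^d$ is a $2$-grid and $\{-1,0,1\}^d$ is a $1$-grid. We study two quantities.
\begin{itemize}
\item $W_1(d,\delta)$ is the least number of neurons in a single first layer that is lossless on every $\delta$-grid.
\item $W(d,\delta)$ is the least $n$ such that, for every $\delta$-grid $X$ and every $f:X\to\{0,1\}$, some FC-BNN of width at most $n$ equals $f$ on $X$. The entire network may depend on $X$ and $f$.
\end{itemize}

\subsection{Preliminary Results}

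Besides elementary inequalities, we use two known results. The first is~\cite[Theorem~4.4.5]{vershynin} for random signs.

\begin{theorem}[Norm of a random sign matrix]\label{thm:norm}
There is an absolute constant $K\ge1$ such that, for every $t>0$, a $k\times n$ matrix of independent uniform signs has operator norm at most $K(\sqrt k+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.
\end{theorem}

The second follows from the factorization form of Grothendieck's theorem~\cite[Section~2]{pisier}, since the real Grothendieck constant is less than $2$.

\begin{theorem}[Grothendieck factorization]\label{thm:GT}
Let $\bs B\in\Rbb^{m\times d}$ satisfy $\norm{\bs B\bv}_1\le\norm{\bv}_\infty$ for all $\bv\in\Rbb^d$. Then there is a probability vector $(\pi_1,\dots,\pi_d)$ with $\norm{\bs B\bv}_1\le2\bigl(\sum_j\pi_jv_j^2\bigr)^{1/2}$ for all $\bv\in\Rbb^d$.
\end{theorem}

\section{First Hidden Layer, FC-BNN, Quantized Inputs}\label{sec:upper}

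We sort pairs of inputs by the number $r$ of coordinates in which they differ. For such a pair, a random sign vector typically gives sums that differ by at least about $\delta\sqrt r$, so thresholds can be placed that far apart. About $k=r\ln(ed/r)$ sign vectors serve all these pairs. Moreover, no input has a sum much larger than $d/\sqrt k$ for many of the $k$ vectors, so the thresholds only need to cover this range. The number of neurons is then about $k\cdot(d/\sqrt k)/(\delta\sqrt r)$, and the powers of $r$ cancel.

\begin{lemma}\label{lem:rows}
There are constants $C_1\ge1$ and $C_2$ with the following property. For every integer $1\le r\le d$ and $k=\lceil C_1r\ln(ed/r)\rceil$, there are $\bw_1,\dots,\bw_k\in\{\pm1\}^d$ such that
\begin{enumerate}
\item[(a)] $\sum_i\ip{\bw_i}{\bx}^2\le C_2^2d^2$ for all $\bx\in[-1,1]^d$;
\item[(b)] if $\bz\in\Rbb^d$ has at most $r$ nonzero entries, then $|\ip{\bw_i}{\bz}|\ge\norm{\bz}_2/4$ for at least $k/16$ indices~$i$.
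\end{enumerate}
\end{lemma}

\begin{proof}
Let the $\bw_i$ be the rows of a random $k\times d$ sign matrix $\bs S$. For a unit vector $\bz_0$, the variable $\ip{\bw_i}{\bz_0}$ has second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, $|\ip{\bw_i}{\bz_0}|\ge1/2$ with probability at least $3/16$. By Hoeffding's inequality, this holds for at least $k/8$ indices, except with probability $e^{-k/128}$.

For each set $J$ of $r$ coordinates, fix a $1/(48K)$-net of the unit sphere of $\Rbb^J$ with at most $(144K)^r$ points. We require the preceding event for all net points. We also require $\norm{\bs S_J}\le3K\sqrt k$ for all the column submatrices $\bs S_J$, and $\norm{\bs S}\le K(2\sqrt k+\sqrt d)$. By Theorem~\ref{thm:norm} with $t=\sqrt k$, the total failure probability is at most
\[
  (ed/r)^r\bigl((144K)^re^{-k/128}+2e^{-k}\bigr)+2e^{-k},
\]
which is less than $1$ if $C_1$ is large. Fix a matrix that meets all requirements.

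Since $k\le(C_1+1)d$, the bound on $\norm{\bs S}$ gives (a). For (b), let $\bz$ be a unit vector supported in $J$, and let $\bz_0$ be a nearest net point. Then $\norm{\bs S(\bz-\bz_0)}_2^2\le k/256$, so $|\ip{\bw_i}{\bz-\bz_0}|>1/4$ for at most $k/16$ indices. At least $k/8-k/16$ indices remain with $|\ip{\bw_i}{\bz}|\ge1/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $0<\delta\le2$, we have $W_1(d,\delta)\le C\Lambda$.
\end{theorem}

\begin{proof}
Let $r$ run through $d$ and the powers $1,2,4,\dots$ below $d$. For each $r$, take the $k$ vectors of Lemma~\ref{lem:rows} and set
\[
  T=\delta\sqrt r/6,\qquad R=6C_2d/\sqrt k .
\]
For each of these vectors $\bw_i$ and each integer multiple $b$ of $T$ in $[-R-T,R+T]$, we include the neuron with weights $\bw_i$ and threshold $b$. The number of neurons for this $r$ is at most
\[
  k\Bigl(\frac{2R}{T}+3\Bigr)=\frac{72C_2d}{\delta}\sqrt{\frac kr}+3k=O\Bigl(\frac{d\sqrt{\log d}}{\delta}\Bigr).
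\]
There are $O(\log d)$ values of $r$, so the layer has $O(\Lambda)$ neurons.

Let $\bx\ne\by$ lie in a common $\delta$-grid. Choose $r$ such that they differ in more than $r/2$ and at most $r$ coordinates. Then $\norm{\bx-\by}_2/4\ge\delta\sqrt{r/2}/4>T$. By (a), at most $k/36$ indices have $|\ip{\bw_i}{\bx}|>R$. By (b), some index therefore satisfies both $|\ip{\bw_i}{\bx}|\le R$ and $|\ip{\bw_i}{\bx-\by}|>T$. Put $t=\ip{\bw_i}{\bx}$. The vector $\bw_i$ occurs with a threshold in $[t-T,t)$ and with a threshold in $[t,t+T)$. One of these two neurons distinguishes $\bx$ from $\by$.
\end{proof}

For $\bx,\bw\in\{\pm1\}^d$, the Hamming distance equals $(d-\ip{\bw}{\bx})/2$. The case $\delta=2$ therefore reads as follows.

\begin{corollary}\label{cor:balls}
There are $O(d\log^{3/2}d)$ Hamming balls in $\{\pm1\}^d$ such that every vertex is determined by the set of balls containing it.
\end{corollary}

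\begin{remark}\label{rem:cells}
Theorem~\ref{thm:upper} cannot be obtained by making all cells small. A layer of $m\ge d$ threshold neurons, even with real weights, has at most $(em/d)^d$ outputs on $\Rbb^d$. A set of Euclidean diameter at most $\delta$ has volume at most $(C\delta/\sqrt d)^d$. Cutting $[-1,1]^d$ into such sets thus requires $m=\Omega(d^{3/2}/\delta)$.
\end{remark}

\section{Negative Result: First Hidden Layer, FC-BNN, Unknown Levels}\label{sec:unknown}

The construction above spends $O(\delta^{-1}d\sqrt{\log d})$ neurons on each of $O(\log d)$ scales. We now show that neither factor can be saved. In particular, we must rule out that the same neurons serve many scales.

Fix any first layer with $m\ge1$ neurons. The first lemma finds many points at which few margins are small, in a weighted sense.

\begin{lemma}\label{lem:barrier}
Let $p_1,\dots,p_m>0$ satisfy $\sum_ip_i|\ip{\bw_i}{\bv}|\le\norm{\bv}_\infty$ for all $\bv\in\Rbb^d$. Then there is a compact set $G\subset(-1,1)^d$ with $\vol(G)\ge(50d)^{-d}$ such that
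\begin{equation}\label{eq:barrier}
  \sum_{i=1}^m p_i\bigl(|\ip{\bw_i}{\bv}|-|s_i(\bx)|\bigr)_+\le130\,\norm{\bv}_\infty^2
\end{equation}
for all $\bx\in G$ and $\bv\in\Rbb^d$.
\end{lemma}

\begin{proof}
Let $P(\bv)=\sum_ip_i|\ip{\bw_i}{\bv}|$ and $\Phi(\bx)=\sum_ip_i|s_i(\bx)|$. We apply Theorem~\ref{thm:GT} to the matrix with rows $p_i\bw_i$ and average the resulting probability vector with the uniform one. This gives a probability vector with $\pi_j\ge1/(2d)$ and
\[
  |\Phi(\bx+\bv)-\Phi(\bx)|\le P(\bv)\le3\norm{\bv}_\pi,\qquad\text{where }\norm{\bv}_\pi^2:=\sum_j\pi_jv_j^2 .
\]
Let $u(t)=-\ln(1-t^2)$ for $|t|<1$. Then $|u'(t)|\ge(1-|t|)^{-1}-1$ and $0<u''(t)\le2(1-|t|)^{-2}$. For each $\by\in[-1,1]^d$, the function
\[
  \Psi_{\by}(\bx)=\Phi(\bx)+\sum_j\pi_j\bigl(y_jx_j-u(x_j)\bigr)
\]
tends to $-\infty$ at the boundary of the cube, so it has a maximizer $\bx\in(-1,1)^d$. Put $\rho_j=(1-|x_j|)^{-1}$.

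\textbf{Step 1:} Distance to the boundary.
The one-sided derivative of $\Psi_{\by}$ at $\bx$ in any direction $\bv$ is nonpositive. Hence $\sum_j\pi_jv_j(y_j-u'(x_j))\le3\norm{\bv}_\pi$. For the vector with entries $v_j=y_j-u'(x_j)$, this gives $\norm{\bv}_\pi\le3$. Since $\rho_j\le|v_j|+2$, we obtain
\begin{equation}\label{eq:rho}
  \norm{\bs\rho}_\pi\le5,\qquad\text{and so}\qquad\rho_j^2\le50d\quad\text{for all }j.
\end{equation}

\textbf{Step 2:} The maximizer satisfies~\eqref{eq:barrier}.
Now let $\bv\ne\bs0$ be arbitrary and $h=\norm{\bv}_\infty$. Write $\bv=\bv'+\bv''$, where $\bv'$ keeps the coordinates with $\rho_j\le1/(2h)$ and $\bv''$ keeps the others. If $\rho_j\le1/(2h)$, then $[x_j-h,x_j+h]\subset(-1,1)$, and $u''\le8\rho_j^2$ on this interval. We use the identity $|s+t|+|s-t|-2|s|=2(|t|-|s|)_+$ and the inequalities $\Psi_{\by}(\bx\pm\bv')\le\Psi_{\by}(\bx)$ to get
\begin{align*}
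  2\sum_ip_i\bigl(|\ip{\bw_i}{\bv'}|-|s_i(\bx)|\bigr)_+
  &=\Phi(\bx+\bv')+\Phi(\bx-\bv')-2\Phi(\bx)\\
  &\le\sum_j\pi_j\bigl(u(x_j+v_j')+u(x_j-v_j')-2u(x_j)\bigr)\\
  &\le8h^2\norm{\bs\rho}_\pi^2\le200h^2 .
\end{align*}
Moreover, $|v_j''|\le2h^2\rho_j$ for all $j$, so $P(\bv'')\le6h^2\norm{\bs\rho}_\pi\le30h^2$. Replacing $\bv'$ by $\bv$ increases the sum on the left by at most $P(\bv'')$. This proves~\eqref{eq:barrier}.

\textbf{Step 3:} Volume.
Let $G$ be the set of all $\bx\in(-1,1)^d$ that satisfy $(1-|x_j|)^{-2}\le50d$ for all $j$ and~\eqref{eq:barrier} for all $\bv$. It is compact and contains the maximizers for all $\by\in[-1,1]^d$. No margin vanishes on $G$, since $s_i(\bx)=0$ would contradict~\eqref{eq:barrier} for $\bv=h\bw_i$ and small $h>0$.

On each open cell $D$ of the hyperplanes $\{s_i=0\}$, the function $\Phi$ has a constant gradient $\bs g^D$. If a maximizer $\bx$ of $\Psi_{\by}$ lies in $D$, then
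\[
  \by=T_D(\bx):=\bigl(u'(x_j)-g_j^D/\pi_j\bigr)_{j=1}^d .
\]
Thus the sets $T_D(G\cap D)$ cover $[-1,1]^d$. On $G$, the Jacobian determinant of $T_D$ is $\prod_ju''(x_j)\le(100d)^d$. It follows that $2^d\le(100d)^d\vol(G)$.
\end{proof}

We next choose the weights $p_i$ separately for each scale. In the following theorem, $M_n$ can be read as the effective number of neurons that work at scale $n$. These numbers sum to $O(m)$, whatever the layer is.

\begin{theorem}[Multiscale plank theorem]\label{thm:plank}
For every first layer with $m\ge1$ neurons, there are positive numbers $M_0,M_1,\dots$ with
\begin{equation}\label{eq:budget}
  \sum_{n\ge0}M_n\le3m
\end{equation}
and compact sets $G_0,G_1,\dots\subset(-1,1)^d$, each of volume at least $(50d)^{-d}$, such that
\begin{equation}\label{eq:plank}
  \#\Bigl\{i:|s_i(\bx)|\le\lambda\,\frac{2^nd}{M_n}\Bigr\}\le C_3\,4^n\lambda^4
\end{equation}
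for all $n\ge0$, $\bx\in G_n$ and $\lambda\ge1$.
\end{theorem}

\begin{proof}
Let $\psi(y)=\sqrt y/(1+\sqrt y)$ for $y\ge0$. This function is concave and increasing, with values in $[0,1)$. For $y>0$,
\[
  \psi'(y)=\frac1{2\sqrt y\,(1+\sqrt y)^2}\qquad\text{and}\qquad\psi'(2y)\ge\frac{\psi'(y)}3 .
\]

\textbf{Step 1:} Choice of $M_n$.
For a probability measure $\nu$ on $\{\pm1\}^d$, let $\theta_i(\nu)=\Ebb_{\bv\sim\nu}|\ip{\bw_i}{\bv}|/d$. Define
\[
  F_n=\max_\nu\sum_{i=1}^m\psi\bigl(2^n\theta_i(\nu)\bigr)\in[0,m].
\]
Fix $n$ and a maximizer $\nu$, and put $y_i=2^n\theta_i(\nu)$. All $y_i$ are positive. Indeed, if $y_i=0$, then mixing $\nu$ with an $\eps$-fraction of the point mass at $\bw_i$ would gain $\Omega(\sqrt\eps)$ in term $i$. By concavity, it would lose at most $m\eps$ in the other terms.

Set $M_n=\sum_iy_i\psi'(y_i)>0$. Using the same $\nu$ as a candidate for $F_{n+1}$ gives
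\[
  F_{n+1}-F_n\ge\sum_i\bigl(\psi(2y_i)-\psi(y_i)\bigr)\ge\sum_iy_i\psi'(2y_i)\ge M_n/3 .
\]
Summing over $n$ proves~\eqref{eq:budget}.

\textbf{Step 2:} Choice of $G_n$.
The derivative of the objective at $\nu$ towards the point mass at any $\bv\in\{\pm1\}^d$ is nonpositive, that is,
\[
  \sum_i\psi'(y_i)\Bigl(\frac{2^n|\ip{\bw_i}{\bv}|}{d}-y_i\Bigr)\le0 .
\]
Put $\tau=2^nd/M_n$ and $p_i=\tau\psi'(y_i)/d^2$. The inequality says that $\sum_ip_i|\ip{\bw_i}{\bv}|\le1$ on $\{\pm1\}^d$. By convexity, the same holds on $[-1,1]^d$. Hence Lemma~\ref{lem:barrier} applies, and we let $G_n$ be the set that it provides.

\textbf{Step 3:} Two consequences of~\eqref{eq:barrier}.
Fix $\bx\in G_n$ and put $\mu_i=|s_i(\bx)|/\tau$. First, take $\bv=h\bw_i$ with $h=p_id/260$ and keep only term $i$. Then $p_i(hd-|s_i(\bx)|)\le130h^2$, so $|s_i(\bx)|\ge p_id^2/520$. In other words,
\begin{equation}\label{eq:single}
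  \mu_i\ge\psi'(y_i)/520 .
\end{equation}
Second, for $t>0$, let $\bv$ be a sample from $\nu$ multiplied by $t\tau2^n/d$. Then $\Ebb|\ip{\bw_i}{\bv}|=t\tau y_i$. We take expectations in~\eqref{eq:barrier}, apply Jensen's inequality, and divide by $\tau^2/d^2$. This gives
\begin{equation}\label{eq:joint}
  \sum_i\psi'(y_i)\,(ty_i-\mu_i)_+\le130\cdot4^nt^2 .
\end{equation}

\textbf{Step 4:} Counting.
Suppose that $\mu_i\le\lambda$. Since $\psi'(y)\ge1/(8\sqrt y)$ for $y\le1$, inequality~\eqref{eq:single} implies $y_i\ge Y_0:=(4160\lambda)^{-2}$. For $Y>0$, apply~\eqref{eq:joint} with $t=2\lambda/Y$. Each index with $\mu_i\le\lambda$ and $Y\le y_i<2Y$ contributes at least $\lambda\psi'(Y)/3$. The number of these indices is therefore at most
\[
  \frac{1560\cdot4^n\lambda}{Y^2\psi'(Y)}\le6240\cdot4^n\lambda\,\bigl(Y^{-3/2}+Y^{-1/2}\bigr).
\]
The sum over $Y=Y_0,2Y_0,4Y_0,\dots$ is $O(4^n\lambda Y_0^{-3/2})=O(4^n\lambda^4)$, which proves~\eqref{eq:plank}.
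\end{proof}

By~\eqref{eq:budget}, a small layer neglects some scale. At that scale, a random sparse change of the input has more entropy than the nearby neurons can record. For later use, we locate the resulting collisions on a fine lattice. Let
\[
  \gamma=\delta/d\qquad\text{and}\qquad I=\{t\in\Zbb:|\gamma t|\le3/4\}.
\]

\begin{lemma}\label{lem:collisions}
There are constants $c_0\le1$ and $d_0$ with the following property. Let $d\ge d_0$ and $\delta\le1/4$. For every first layer with $m\le c_0\Lambda$ neurons, there is a nonzero $\bz\in\{-1,0,1\}^d$ such that
\begin{equation}\label{eq:collision}
  \bo(\gamma\ba)=\bo(\gamma\ba+\delta\bz)
\end{equation}
for at least $(400\delta)^{-d}$ points $\ba\in I^d$.
\end{lemma}

\begin{proof}
Let $C_4=8C_3\sum_{j\ge1}j^4e^{-(j-1)/2}$ and $c_0=\min\{1,1/(60\sqrt{3C_4})\}$.

\textbf{Step 1:} A neglected scale.
We apply Theorem~\ref{thm:plank} to the layer with doubled thresholds $2b_i$. For large $d$, at least $(\log d)/10$ integers $n$ satisfy $d^{1/4}\le4^n\le d^{1/2}$. By~\eqref{eq:budget}, one of them has
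\[
  M_n\le\frac{30m}{\log d}\le\frac{30c_0d\sqrt{\log d}}{\delta}.
\]
Put $k=4^n$ and $r=3C_4k/\log d$. For large $d$, we have $1\le r\le\sqrt d$. The choice of $c_0$ gives $2^{n-1}d/M_n\ge\delta\sqrt r$. The set $G=\frac12G_n\subset[-\frac12,\frac12]^d$ has volume at least $(100d)^{-d}$, and for the original layer~\eqref{eq:plank} yields
\begin{equation}\label{eq:few}
  \#\{i:|s_i(\bx)|\le\lambda\delta\sqrt r\}\le C_3k\lambda^4\qquad(\bx\in G,\ \lambda\ge1).
\end{equation}

\textbf{Step 2:} A collision near each $\bx\in G$.
Let $q=r/d\le1/2$, and let $\bs\xi\in\{0,1\}^d$ have independent entries with mean $q$. Rounding coordinatewise, put
\[
  \ba^0=\lfloor(\bx-\delta q\bs1)/\gamma\rfloor\qquad\text{and}\qquad\ba=\ba^0+d\,\bs\xi .
\]
Then $\gamma\ba=\bx+\delta(\bs\xi-q\bs1)+\bs\eta$ with $\bs\eta\in(-\gamma,0]^d$. In particular, $\norm{\gamma\ba-\bx}_\infty\le\delta$, so $\ba\in I^d$. With $Z_i=\ip{\bw_i}{\bs\xi-q\bs1}$, we also get
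\[
  |s_i(\gamma\ba)-s_i(\bx)|\le\delta|Z_i|+\delta .
\]
Put $\lambda_i=|s_i(\bx)|/(\delta\sqrt r)$. Neuron $i$ can have different outputs at $\gamma\ba$ and at $\bx$ only if $|Z_i|\ge(\lambda_i-1)\sqrt r$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\Ebb\exp(\pm Z_i/\sqrt r)\le(1+q/r)^d\le e$. By Markov's inequality, the outputs differ with probability at most $2e^{2-\lambda_i}$.

A bit that takes one of its values with probability $p$ has entropy at most $2\sqrt p$. Hence the output of neuron $i$ at $\gamma\ba$ has entropy at most $8e^{-\lambda_i/2}$. We group the neurons by $j-1\le\lambda_i<j$ and use subadditivity of the entropy $H$ together with~\eqref{eq:few}:
\[
  H\bigl(\bo(\gamma\ba)\bigr)\le\sum_{j\ge1}C_3kj^4\cdot8e^{-(j-1)/2}=C_4k .
\]
On the other hand, $H(\bs\xi)\ge r\log(d/r)\ge\frac r2\log d=\frac32C_4k$. So there are $\bs\xi\ne\bs\xi'$ in $\{0,1\}^d$ with $\bo(\gamma\ba^0+\delta\bs\xi)=\bo(\gamma\ba^0+\delta\bs\xi')$.

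\textbf{Step 3:} Counting.
The points $\bx$ that give the same $\ba^0$ have volume at most $\gamma^d$. Thus $G$ yields at least $(100d\gamma)^{-d}=(100\delta)^{-d}$ different points $\ba^0$. At least a $4^{-d}$-fraction of them share one pair $(\bs\xi,\bs\xi')$. The corresponding points $\ba^0+d\,\bs\xi$ satisfy~\eqref{eq:collision} with $\bz=\bs\xi'-\bs\xi$.
\end{proof}

\begin{theorem}\label{thm:unknown}
For all $d\ge2$ and $0<\delta\le1/4$, we have $c\Lambda\le W_1(d,\delta)\le C\Lambda$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For $d\ge d_0$, the two points in~\eqref{eq:collision} lie in the $\delta$-grid with levels $A_j=\{\gamma a_j,\gamma a_j+\delta z_j\}$. So no layer with at most $c_0\Lambda$ neurons is lossless on all $\delta$-grids.

For $d<d_0$, consider the $\delta$-grid of the points $(-1+t\delta,0,\dots,0)$ with $t=0,\dots,\lfloor2/\delta\rfloor$. Each neuron changes its output at most once along this line. Distinguishing all consecutive points therefore takes at least $\lfloor2/\delta\rfloor\ge c\Lambda$ neurons, if $c$ is small enough.
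\end{proof}

\section{Negative Result: Arbitrary Depth, FC-BNN, Known Levels}\label{sec:known}

In Theorem~\ref{thm:unknown}, the grid is chosen after the layer. A network designed for a given grid might place all its collisions elsewhere. We now construct one set of levels for which this is impossible.

For $\varphi:\Zbb_N\to\Rbb$, the Gowers norm $\norm{\varphi}_{U^3}$ is defined by
\[
  \norm{\varphi}_{U^3}^8=\Ebb_{t\in\Zbb_N,\ \bs h\in\Zbb_N^3}\prod_{\bs\omega\in\{0,1\}^3}\varphi\bigl(t+\ip{\bs\omega}{\bs h}\bigr).
\]
We need the following instance of the standard generalized von Neumann inequality.

\begin{lemma}\label{lem:gvn}
For all $\varphi:\Zbb_N\to\Rbb$ and $g_1,g_2,g_3:\Zbb_N\to[-1,1]$,
\[
  \Bigl|\sum_{a,b\in\Zbb_N}\varphi(a)\,g_1(b)\,g_2(a-b)\,g_3(a+b)\Bigr|\le N^2\norm{\varphi}_{U^3}.
\]
\end{lemma}

\begin{proof}
Let $u_1,u_2,u_3$ be independent and uniform in $\Zbb_N$. Then $(a,b)=(u_1+u_2+u_3,\,u_2-u_3)$ is uniform in $\Zbb_N^2$. The sum divided by $N^2$ thus equals
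\[
  \Ebb\,\varphi(u_1+u_2+u_3)\,g_1(u_2-u_3)\,g_2(u_1+2u_3)\,g_3(u_1+2u_2).
\]
The factor $g_j$ does not depend on $u_j$. For $j=1,2,3$ in turn, the Cauchy--Schwarz inequality removes the factors $g_j$ and duplicates the variable $u_j$. This bounds the eighth power of the average by $\Ebb\prod_{\bs\omega}\varphi(u_1^{\omega_1}+u_2^{\omega_2}+u_3^{\omega_3})$, where all $u_j^0,u_j^1$ are independent and uniform. The last expression is $\norm{\varphi}_{U^3}^8$.
\end{proof}

\begin{theorem}\label{thm:known}
There is a constant $d_1$ with the following property. For all $d\ge d_1$ and $\delta\le d^{-20d}$, there is a $\delta$-grid $X=A^d$ such that all but a $2^{-1/\delta}$-fraction of the functions $f:X\to\{0,1\}$ satisfy
\begin{equation}\label{eq:half}
  \sup_{\bx\in X}|\Ocal(\bx)-f(\bx)|\ge\frac12
\end{equation}
for every FC-BNN $\Ocal$, of any depth, with at most $c_0\Lambda$ neurons in its first layer.
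\end{theorem}

\begin{proof}
Throughout, $d\ge d_0$ is sufficiently large. Let $N=2|I|$, so that $2d/\delta\le N\le4d/\delta$. We regard $I$ as a subset of $\Zbb_N$.

\textbf{Step 1:} Choice of the levels.
Give the integers independent uniform labels in $[0,1]$. Let $B$ consist of those $t\in I$ whose label is strictly the largest among the labels of $t-3d,\dots,t+3d$. This is a discrete form of Mat\'ern's hard-core thinning. Distinct elements of $B$ differ by more than $3d$, and each $t\in I$ lies in $B$ with probability $\beta=1/(6d+1)\ge1/(7d)$.

Let $\varphi=1_B-\beta1_I$. Then $|\varphi|\le1$, and $\varphi$ vanishes outside $I$. Each value $\varphi(t)$ has mean zero and is independent of the family of all values at cyclic distance more than $6d$ from $t$. Hence the product in the definition of $\norm{\varphi}_{U^3}^8$ has expectation zero unless $\ip{\bs\omega}{\bs h}\in\{-6d,\dots,6d\}$ modulo $N$ for some $\bs\omega\ne\bs0$. For each of these seven vectors $\bs\omega$, the value $\ip{\bs\omega}{\bs h}$ is uniform in $\Zbb_N$. It follows that
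\[
  \Ebb\norm{\varphi}_{U^3}^8\le7(12d+1)/N\le46\delta .
\]
Fix $B$ with $\norm{\varphi}_{U^3}\le2\delta^{1/8}$, and let $A=\gamma B+\{-\delta,0,\delta\}$. The points of $\gamma B$ lie in $[-3/4,3/4]$ and are more than $3\delta$ apart. So the elements of $A$ lie in $[-1,1]$ and are at least $\delta$ apart. Note that $A$ does not depend on any network.

\textbf{Step 2:} Every small layer has many collisions in $X=A^d$.
Take a first layer with $m\le c_0\Lambda$ neurons, and take $\bz$ from Lemma~\ref{lem:collisions}. Let $\chi(\ba)\in\{0,1\}$ indicate whether~\eqref{eq:collision} holds. Then $\chi$ is a product of $m$ indicators, of which the $i$-th depends only on $\ip{\bw_i}{\ba}$. By telescoping,
\begin{equation}\label{eq:telescope}
  \sum_{\ba\in B^d}\chi(\ba)-\beta^d\sum_{\ba\in I^d}\chi(\ba)
  =\sum_{j=1}^d\beta^{j-1}\sum_{\ba\in I^d}\chi(\ba)\,\varphi(a_j)\prod_{l>j}1_B(a_l).
\end{equation}
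In term $j$, choose some $j'\ne j$ and fix all coordinates except $a_j$ and $a_{j'}$. Because the weights are $\pm1$, every factor of $\chi$ is now a function of $a_j+a_{j'}$ or of $a_j-a_{j'}$. For $a_j,a_{j'}\in I$, these two integers are determined by their residues modulo $N$. Lemma~\ref{lem:gvn}, with $g_1=1_B$ or $g_1=1_I$, therefore bounds the sum over $a_j$ and $a_{j'}$ by $N^2\norm{\varphi}_{U^3}$ in absolute value. Consequently,~\eqref{eq:telescope} has absolute value at most
\[
  dN^d\norm{\varphi}_{U^3}\le2d\,(4d/\delta)^d\,\delta^{1/8}.
\]
By Lemma~\ref{lem:collisions}, the main term $\beta^d\sum_{\ba\in I^d}\chi(\ba)$ is at least $(2800d\delta)^{-d}$. The ratio of the error to the main term is at most
\[
  2d\,(11200d^2)^d\,\delta^{1/8}\le2d\,(11200/\sqrt d)^d\le1/2 .
\]
So at least $\frac12(2800d\delta)^{-d}$ points $\ba\in B^d$ satisfy~\eqref{eq:collision}. In particular, $A$ is nonempty and $X$ is a $\delta$-grid. For each such $\ba$, the points $\gamma\ba$ and $\gamma\ba+\delta\bz$ are distinct elements of $X$ with the same output. A class of $t\ge2$ points with a common output reduces the number of outputs by $t-1\ge t/2$. Hence
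\begin{equation}\label{eq:image}
  |\bo(X)|\le|X|-\tfrac14(2800d\delta)^{-d}\le|X|-\delta^{-3}.
\end{equation}

\textbf{Step 3:} Counting functions.
If~\eqref{eq:half} fails for some network, then $f(\bx)$ is a function of the output $\bo(\bx)$ of its first layer. By repeating neurons, we may assume that this layer has exactly $m=\lfloor c_0\Lambda\rfloor\le d^2/\delta$ neurons. Since $|X|\le(3/\delta)^d$, a neuron has at most $2^d(|X|+1)\le(8/\delta)^d$ possible restrictions to $X$. The layer thus has at most $(8/\delta)^{dm}\le2^{\delta^{-2}}$ possible restrictions. By~\eqref{eq:image}, each of them serves at most $2^{|X|-\delta^{-3}}$ functions. The fraction of functions served by some layer is at most $2^{\delta^{-2}-\delta^{-3}}\le2^{-1/\delta}$.
\end{proof}

\begin{remark}
The proof uses only that the output depends on the input through the first layer. Theorem~\ref{thm:known} therefore remains valid if all later layers have real weights, arbitrary activations and unlimited width.
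\end{remark}

\section{Remove Zero Weights From Later Layers}\label{sec:later}

It remains to check that the later layers need not be much wider than the first. We use a sequential table look-up with weights in $\{-1,0,1\}$ and then remove the zeros by duplicating neurons. Both devices are standard, and duplication is used in~\cite{yayla} to binarize the output weights.

\begin{theorem}\label{thm:deep}
Suppose that a first layer with $m$ neurons is lossless on a finite set $X\subset\Rbb^d$. Then every $f:X\to\{0,\dots,2^\kappa-1\}$ is computed exactly by an FC-BNN of width at most $2(m+\kappa+1)$ with $|X|+2$ hidden layers.
\end{theorem}

\begin{proof}
Enumerate $X$ as $\bx^1,\dots,\bx^{|X|}$.

\textbf{Step 1:} A network with zero weights after the first layer.
All weights not mentioned here are zero. A neuron can copy a bit, with weight $1$ and threshold $0$. It can compute the OR of two bits, with weights $1,1$ and threshold $-1$. It can also be constant.

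Layer $1$ is the lossless layer. For $t=1,\dots,|X|$, layer $t+1$ contains a copy of $\bo(\bx)$, one detector, and $\kappa$ registers. The detector applies the weights $\bo(\bx^t)$ and the threshold $m-1$ to the vector $\bo(\bx)$ held by layer $t$. It outputs $+1$ exactly when $\bx=\bx^t$. The registers of layer $2$ are constantly $-1$. If bit $j$ of $f(\bx^t)$ is $1$, then register $j$ of layer $t+2$ is the OR of register $j$ and the detector of layer $t+1$. Otherwise it copies register $j$.

The last layer contains the registers $R_0,\dots,R_{\kappa-1}$ and a constant $+1$. We have $f(\bx)=\sum_j2^j(R_j+1)/2$, which is a linear combination of these neurons. The width is at most $m+\kappa+1$.

\textbf{Step 2:} Removing the zeros.
Replace each hidden neuron by two identical copies. Between hidden layers, replace a weight $1$, $0$ or $-1$ by the weights $(1,1)$, $(1,-1)$ or $(-1,-1)$ on the two copies of its source. This doubles all sums after the first layer, so we double the corresponding thresholds. Finally, give each copy in the last layer half of the original output weight. The result is an FC-BNN that computes $f$.
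\end{proof}

\begin{corollary}\label{cor:main}
For all $d\ge2$ and $0<\delta\le2$, we have $W(d,\delta)\le C\Lambda$. If $\delta\le d^{-20d}$, then
\[
  c\,\frac{d\log^{3/2}d}{\delta}\le W(d,\delta)\le C\,\frac{d\log^{3/2}d}{\delta}.
\]
For $d\ge8$, the least width at which FC-BNNs compute all $f:\{\pm1\}^d\to\{0,1\}$ lies between $d$ and $Cd\log^{3/2}d$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:deep} with $\kappa=1$. For $d\ge d_1$, the lower bound on $W(d,\delta)$ follows from Theorem~\ref{thm:known}. For $d<d_1$, take the line from the proof of Theorem~\ref{thm:unknown} and let $f$ alternate along it.

On $\{\pm1\}^d$, there are at most $2^d(d+2)$ different neurons. Networks with at most $d-1$ neurons in the first layer thus compute at most $(2^d(d+2))^{d-1}2^{2^{d-1}}$ Boolean functions. This is less than $2^{2^d}$ for $d\ge8$.
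\end{proof}

\begin{remark}
By rounding its values and rescaling the output weights, every $f:X\to[0,1]$ on a $\delta$-grid can be approximated within $\eps\in(0,1)$ at width $O(\Lambda+\log(1/\eps))$.
\end{remark}

\begin{remark}
If zero weights are allowed in all layers, the minimum width is $\Theta(d/\delta)$ for $\delta\le d^{-20d}$. For the upper bound, compare each coordinate with all multiples of $\delta$ in $[-1,1]$ and apply Step~1 of the proof of Theorem~\ref{thm:deep}. For the lower bound, take an equally spaced grid $X$ with at least $(2/\delta)^d$ points. By Remark~\ref{rem:cells}, a layer of $m=\lfloor d/(3\delta)\rfloor$ neurons has at most $\delta^{-d}\le|X|/2$ outputs. These layers have at most $(3^d(|X|+1))^m<2^{|X|/2}$ restrictions to $X$, so together they do not serve all Boolean functions.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied how much width a binarized network loses by being fully connected. For $d$ inputs with $\delta$-separated levels, width $O(\delta^{-1}d\log^{3/2}d)$ suffices for all Boolean functions. This order is optimal for a first layer that serves all choices of levels when $\delta\le1/4$, and for unrestricted FC-BNNs when $\delta\le d^{-20d}$. The exponent $3/2$ has two sources. A factor $\sqrt{\log d}$ pays for locating the coordinates in which two inputs differ. A further factor $\log d$ arises because different Hamming distances need essentially different neurons.

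We have not determined the order of $W(d,\delta)$ for larger $\delta$, and the hard grid of Theorem~\ref{thm:known} is not equally spaced. In particular, it remains open whether $O(d)$ Hamming balls can separate the fixed cube $\{\pm1\}^d$.

\end{document}
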